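# A Short Proof of the Exact Noise Limits for Bounded Scalar Stabilization Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can a single bounded input certify a stabilizing gain at any prescribed noise level below the ceiling? Peregudin and Dinh determined the ceilings for scalar discrete-time plants with zero initial state, exact state measurements, predetermined bounded inputs designed with plant knowledge, and disturbance energy proportional to the horizon. We give a simpler proof of their main theorem, covering every drift, the unattained endpoints, and convergence of the common thresholds along all integer horizons. The input is assembled from four-term sign patterns in geometric proportions. Their average spectrum makes the decisive filtered energy independent of the direction in which certification could fail. A telescoping identity and the Cauchy–Schwarz inequality then give the sharp constants.

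## I. Introduction

A noisy record is explained by many models, and a gain computed from it must stabilize all of them. Peregudin and Dinh [1] found the exact noise level below which a bounded scalar experiment can guarantee such a gain. They also found the level for the weaker requirement that each model be stabilizable separately. The upper bounds come from explicit disturbances. The difficulty lies in finding one input that excludes a continuum of obstructions at once.

The problem combines worst-case experiment design [2] with data informativity [3]. Certificates for a given noisy record are available from the matrix S-lemma [4], and inputs for set-membership identification under prior knowledge are studied in [5]. The sequel [6] to [1] compares short multidimensional experiments with an oracle up to constant factors. The only earlier proof of the exact scalar ceilings known to us is the one in [1].

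That proof bounds a penalized least-squares energy by Fourier analysis of periodic records. It obtains a suitable spectrum from a family of Markov chains on signs. Two neighboring chains are mixed, and a rational function is factored to establish

$$
\int\frac{|1-re^{i\omega}|^2}{|1-\lambda e^{i\omega}|^2}\,d\mu(\omega)\le1,\qquad |\lambda|<1, \tag{1}
$$

where $\mu$ is the input power measure and $r$ is a stable reference drift. An arithmetic–harmonic mean inequality converts (1) into an energy bound. Finally, $\mu$ is approximated by spectra of periodic words, with a net argument for uniformity.

Our starting point is that (1) can be made an *identity*. Take the density proportional to $|1-e^{2i\omega}|^2/|1-re^{i\omega}|^2$. The filter in (1) merely replaces $r$ by $\lambda$ in this expression, and its integral does not depend on $r$. One geometric series writes this density as an average over four-term sign patterns that tile the time axis. We use the resulting bound directly on the finite record. This removes the Markov chains, the factorization, the penalized energy, the mean inequality, and the approximation of measures.

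Several ingredients are borrowed. From [1] we keep the separation test, the cancelling disturbances, the inputs for individual stabilizability, the stable reference, and the target (1). Our telescoping identity is a samplewise form of the commutation relation used there. Concatenating words to realize an average also appears in [1]; see [7] for related finite-alphabet designs. A word followed by its negative is a classical inverse-repeat signal [8], and the density above is of Bernstein–Szegő type [9]. The contribution is the realization of this density by sign patterns and the direct argument built on it. No result of [1] is assumed.

## II. Problem and Noise Ceilings

The plant is

$$
x_{k+1}=ax_k+bu_k+w_k,\qquad x_0=0,\quad b\ne0 .
$$

An experiment of length $T$ applies a predetermined input with $|u_k|\le\bar u$ and records the states exactly. The disturbance satisfies $\sum_{k<T}w_k^2\le\varepsilon^2T$, where $\varepsilon\ge0$. A model $(\alpha,\beta)\in\mathbb R^2$ is *consistent* if

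$$
\sum_{k=0}^{T-1}(x_{k+1}-\alpha x_k-\beta u_k)^2\le\varepsilon^2T .
$$

There are three requirements on the record.

1. *Individual stabilizability:* each consistent model has its own gain $K$ with $|\alpha+\beta K|<1$.
2. *Common gain:* one such $K$ serves all consistent models.
3. *Common quadratic certificate:* some $K$ and $p>0$ give $p(\alpha+\beta K)^2<p$ for all consistent models.

Requirement 1 fails exactly when a model $(\alpha,0)$ with $|\alpha|\ge1$ is consistent. Requirements 2 and 3 are equivalent, by division by $p$.

An input *succeeds at level $i$* if requirement $i$ holds under every admissible disturbance. The input may depend on $(a,b)$, and the gain may depend on the record. Let $\varepsilon_i(T)$ be the supremum of the noise levels at which some input of length $T$ succeeds, with $\sup\emptyset=0$. Put $\varepsilon_i^\star=\sup_{T\ge1}\varepsilon_i(T)$.

**Theorem 1 (Peregudin and Dinh [1, Theorem 1]).** *For all $a\in\mathbb R$, $b\neq0$, and $\bar u>0$,*

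$$
\varepsilon_1^\star=
\begin{cases}
\dfrac{|b|\bar u}{1+\sqrt{(1+a^2)/2}},&|a|<1,\\[3mm]
|b|\bar u/2,&|a|\ge1,
\end{cases}
\qquad\quad
\varepsilon_2^\star=\varepsilon_3^\star=\frac{|b|\bar u}{1+\max\{1,|a|\}} .
$$

*If $\varepsilon<\varepsilon_i^\star$, some finite experiment succeeds at level $i$. If $\varepsilon\ge\varepsilon_i^\star$, none does. For $i=2,3$, moreover, $\varepsilon_i(T)\to\varepsilon_i^\star$ as $T\to\infty$ through all integers.*

*Proof outline.* For impossibility, the disturbance cancels a fixed fraction of the input. For achievability, a failed record must satisfy $x_k\approx\lambda x_{k+1}$ for some $|\lambda|\le1$. Summation by parts then bounds the input energy by two noise terms and an endpoint term. We choose inputs whose energy exceeds this bound for every $\lambda$.

## III. Separation and Impossibility

Divide the states and disturbances by $|b|\bar u$, and put $q_k=bu_k/(|b|\bar u)$ and $\delta=\varepsilon/(|b|\bar u)$. This only rescales $\beta$ and $K$, so the requirements are unchanged. With $x=(x_0,\dots,x_{T-1})$, $y=(x_1,\dots,x_T)$, and Euclidean norms, the plant becomes

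$$
y=ax+q+v,\qquad |q_k|\le1,\qquad \|v\|\le d:=\delta\sqrt T .
$$

A model is consistent when its *residual* $y-\alpha x-\beta q$ has norm at most $d$.

**Lemma 1 (Separation, as in [1]).** *If $\|x-\lambda y\|>d$ for all $\lambda\in[-1,1]$, the consistent models have a common gain.*

*Proof:* Let $e$ be the shortest vector on the segment joining $x-y$ to $x+y$. Then $\langle e,x\pm y\rangle\ge\|e\|^2>d\|e\|$, so $\langle e,x\rangle>|\langle e,y\rangle|+d\|e\|$. Set $K=\langle e,q\rangle/\langle e,x\rangle$. Every consistent model satisfies

$$
|\alpha+\beta K|\,\langle e,x\rangle=|\langle e,\alpha x+\beta q\rangle|\le|\langle e,y\rangle|+d\|e\|<\langle e,x\rangle. \qquad\square
$$

We turn to the upper bounds. In each case let $\gamma$ be the claimed normalized ceiling, and suppose $\delta\ge\gamma$. For any $T$ and $q$, the disturbance $v=-\gamma q$ is admissible and gives $y=ax+(1-\gamma)q$. Note also that $\|y\|^2-\|x\|^2=x_T^2$. Throughout, $s=\sqrt{(1+a^2)/2}$.

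*Level 1, $|a|\ge1$.* Here $\gamma=1/2$. The unstabilizable model $(a,0)$ has residual $q/2$ and is consistent.

*Level 1, $|a|<1$.* Here $1-\gamma=s\gamma$, and expanding the squares gives

$$
s^2d^2\ge\|y-ax\|^2=\tfrac{(1+a)^2}{4}\|y-x\|^2+\tfrac{(1-a)^2}{4}\|y+x\|^2+\tfrac{1-a^2}{2}x_T^2 .
$$

The first two coefficients add up to $s^2$. Hence one of the unstabilizable models $(\pm1,0)$ is consistent.

*Levels 2 and 3, $|a|\ge1$.* Here $\gamma=1/(1+|a|)$. The models $(a,1)$ and $(a,1-2\gamma)$ have residuals $\mp\gamma q$ and are consistent. A gain stabilizing the first has $|K|<1+|a|$. Since $1-2\gamma=(|a|-1)/(|a|+1)$, that gain gives $|a+(1-2\gamma)K|\ge1$ for the second.

*Levels 2 and 3, $|a|<1$.* Here $\gamma=1/2$, and $\|x-ay\|^2=\|y-ax\|^2-(1-a^2)x_T^2\le d^2$. The models $\bigl(a\pm(1-a^2),\,(1\mp a)/2\bigr)$ have residuals $\mp(x-ay)$ and are consistent. With $t=a+K/2$, their closed loops are $1+(1-a)t$ and $-1+(1+a)t$. Stability of the first needs $t<0$, while stability of the second needs $t>0$.

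Thus no experiment succeeds at or above the stated ceilings.

## IV. Experiments Below the Ceilings

### A. A telescoping identity

For $\lambda\in[-1,1]$, put $e=x-\lambda y$ and $g=q+v+ae$. We test $e$ against a filtered copy $h$ of the input, defined by

$$
z_{k+1}=\lambda z_k+q_k,\qquad h_k=z_k-az_{k+1}. \tag{2}
$$

The state $z$ belongs to the analysis only. We may choose its initial value, or restart it, without affecting the plant.

**Lemma 2 (Summation by parts).** *Let $0\le j<l\le T$. If (2) holds for $j\le k<l$ and $z_jx_j=0$, then*

$$
\sum_{k=j}^{l-1}q_k^2=\sum_{k=j}^{l-1}(h_ke_k-q_kv_k)+z_l\,g_{l-1}. \tag{3}
$$

*Proof:* We have

$$
\begin{aligned}
q_k(q_k+v_k)-h_ke_k
&=(z_{k+1}-\lambda z_k)(x_{k+1}-ax_k)-(z_k-az_{k+1})(x_k-\lambda x_{k+1})\\
&=(1-a\lambda)(z_{k+1}x_{k+1}-z_kx_k).
\end{aligned}
$$

Sum over $k$ and use $(1-a\lambda)x_l=g_{l-1}$. $\square$

In both applications we will have $\|e\|\le d$ and $(1+|a|)\delta<1$, so that

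$$
\|g\|\le2\sqrt T. \tag{4}
$$

### B. Individual stabilizability: period four

For $|a|\ge1$ and $\delta<1/2$, take $T=1$ and $q_0=1$. Every model with $\beta=0$ has residual $x_1\ge1-\delta>\delta$, so none is consistent.

Now let $|a|<1$ and $(1+s)\delta<1$; note that $|a|\le s$. Take $T$ even and let $q$ repeat $(1,1,-1,-1)$. Suppose that $(\alpha,0)$ is consistent with $|\alpha|\ge1$. Then $\lambda=1/\alpha$ gives $\|e\|\le|\lambda|d$. Since $q_{k+2}=-q_k$, a solution of (2) is

$$
z_k=-\frac{\lambda q_k+q_{k+1}}{1+\lambda^2},\qquad
h_k=-\frac{(a+\lambda)q_k+(1-a\lambda)q_{k+1}}{1+\lambda^2}.
$$

Here $|z_T|\le2$. The products $q_kq_{k+1}$ alternate in sign, so

$$
\lambda^2\|h\|^2=\frac{\lambda^2(1+a^2)}{1+\lambda^2}\,T\le s^2T .
$$

Because $x_0=0$, (3) applies to the whole record. Cauchy–Schwarz and (4) give

$$
T\le(1+s)\delta T+4\sqrt T,
$$

which is false for large $T$. This proves achievability at level 1.

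### C. Common certification: one list of words for all directions

A common gain requires a sharp bound on $\|h\|$ for every $\lambda$. The next lemma provides it on average over a finite list of words. Playing the entire list turns this average into a time average.

**Lemma 3 (Equalizing words).** *Let $r\in(-1,1)$ and $M>0$ satisfy*

$$
|\zeta-a|\le M|1-r\zeta|\qquad\text{for all complex }|\zeta|=1. \tag{5}
$$

*For all integers $N,m\ge1$, there is a finite nonempty list of words $q\in\{-1,0,1\}^m$ such that, for every $\lambda\in[-1,1]$ and with $z_0=0$ in (2):*

- *(i) each word has $\|q\|^2\ge(1-r^{2N})m-8N^2$;*
- *(ii) each word has $|z_m|\le2N$;*
- *(iii) the average of $\sum_{k<m}h_k^2$ over the list is at most $M^2m$.*

The Appendix writes down the list and verifies these properties.

### D. Every drift and every long horizon

Fix $\delta<1/(1+\max\{1,|a|\})$. Choose $r$ and $M$ as follows.

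- If $|a|<1$, take $r=a$ and $M=1$.
- If $|a|>1$, take $r=1/a$ and $M=|a|$.
- If $|a|=1$, take any $M>1$ with $(1+M)\delta<1$, and $r=a/M$.

In the first two cases (5) is an equality. In the third it reads $|1-a\zeta|\le|M-a\zeta|$, which holds because $\operatorname{Re}(a\zeta)\le1<M$. In every case $\kappa:=1-(1+M)\delta$ is positive.

Choose $N$, and then $m$, so large that

$$
r^{2N}+\frac{8N^2}{m}+\frac{4N}{\sqrt m}<\kappa. \tag{6}
$$

Concatenate the words of Lemma 3 and repeat the result periodically, with period $P$. Use the first $T$ samples as the input.

Suppose that some admissible disturbance leaves no common gain. By Lemma 1, some $\lambda\in[-1,1]$ has $\|e\|\le\delta\sqrt T$. Apply (3) to each word in the complete periods, restarting $z$ from zero at its beginning, and add the identities.

These words number at most $T/m$ and cover at least $T-P$ samples. By (i), the left side is at least $T-P-(r^{2N}+8N^2/m)T$. By (iii), the values $h_k$ have total energy at most $M^2T$, so the sums on the right contribute at most $(M+1)\delta T$. The endpoint terms involve distinct entries of $g$. By (ii), (4), and Cauchy–Schwarz, they contribute at most $2N\sqrt{T/m}\cdot2\sqrt T$. Dividing by $T$ gives

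$$
\kappa\le r^{2N}+\frac{8N^2}{m}+\frac{4N}{\sqrt m}+\frac PT. \tag{7}
$$

Neither $\lambda$ nor the disturbance appears in (7), and it contradicts (6) for all sufficiently large integers $T$. Every sufficiently long prefix of this input therefore succeeds at levels 2 and 3.

Hence $\liminf_T\varepsilon_i(T)\ge|b|\bar u/(1+\max\{1,|a|\})$ for $i=2,3$. Section III bounds every $\varepsilon_i(T)$ by the same number. This completes the proof of Theorem 1. $\square$

## V. Conclusion and Open Questions

For long experiments, both ceilings come from the balance (3). The true disturbance can account for a fraction $\delta$ of the input energy. A bad explanation of the record can account for a further fraction $s\delta$ at level 1, or $M\delta$ at levels 2 and 3. Certification succeeds when the two fractions sum to less than one.

We have not revisited the further results of [1] on the individual long-horizon limit and on real modes of larger plants. Our inputs are explicit but long, and we do not determine the shortest successful experiment near the common ceiling. It would also be useful to know whether the equalizing spectrum has a multidimensional counterpart.

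## Appendix: An Equalizing Family of Sign Patterns

This appendix proves Lemma 3. Identify a sequence $f$ with the series $f(\zeta)=\sum_{k\ge0}f_k\zeta^k$. By Parseval's identity, $\|f\|^2=\sum_kf_k^2$ is the mean of $|f|^2$ on the unit circle. For $t\in[-1,1]$, set

$$
\phi_t(\zeta)=\frac{1-\zeta^2}{1-t\zeta}=1+t\zeta-(1-t^2)(\zeta^2+t\zeta^3+t^2\zeta^4+\cdots).
$$

Its norm is independent of $t$, including at $t=\pm1$:

$$
\|\phi_t\|^2=1+t^2+(1-t^2)=2. \tag{8}
$$

*Patterns and weights.* For $\sigma=\pm1$ and $n\ge1$, define

$$
f_{\sigma,n}=(1+\sigma\zeta)(1-\zeta^{2n}),\qquad
\pi_{\sigma,n}=\frac{(1+\sigma r)^2}{2(1+r^2)}\cdot(1-r^2)r^{2n-2},
$$

with $0^0=1$. The two factors of $\pi_{\sigma,n}$ sum to one over $\sigma$ and over $n$, respectively. For $|\zeta|=1$,

$$
\begin{aligned}
\sum_\sigma\frac{(1+\sigma r)^2}{2(1+r^2)}\,|1+\sigma\zeta|^2
&=2+\frac{4r\operatorname{Re}\zeta}{1+r^2}=\frac{2|1+r\zeta|^2}{1+r^2},\\
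\sum_{n\ge1}(1-r^2)r^{2n-2}\,|1-\zeta^{2n}|^2
&=2\operatorname{Re}\frac{1-\zeta^2}{1-r^2\zeta^2}=\frac{(1+r^2)|1-\zeta^2|^2}{|1-r^2\zeta^2|^2}.
\end{aligned}
$$

Multiplying the two lines gives

$$
\sum_{\sigma,n}\pi_{\sigma,n}|f_{\sigma,n}|^2=2|\phi_r|^2. \tag{9}
$$

With $z_0=0$, the map $q\mapsto h$ in (2) is multiplication by $H=(\zeta-a)/(1-\lambda\zeta)$. Since $1-\zeta^2$ divides $f_{\sigma,n}$, the function $Hf_{\sigma,n}$ has no pole in the closed unit disk, even for $\lambda=\pm1$. Multiply (9) by $|H|^2$ and integrate its nonnegative terms. Exchanging the two denominators in $H\phi_r$, and then using (5) and (8), we obtain

$$
\sum_{\sigma,n}\pi_{\sigma,n}\|Hf_{\sigma,n}\|^2
=2\|H\phi_r\|^2
=2\Bigl\|\frac{\zeta-a}{1-r\zeta}\,\phi_\lambda\Bigr\|^2\le4M^2. \tag{10}
$$

*The list of words.* For signs $\theta_0,\dots,\theta_{n-1}$, the $n$ shifted patterns in $\sum_{j<n}\theta_j\zeta^{2j}f_{\sigma,n}$ fill $4n$ consecutive positions without overlap. They form the *block*

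$$
(U,-U),\qquad U=(\theta_0,\sigma\theta_0,\dots,\theta_{n-1},\sigma\theta_{n-1}),
$$

which we call a block of type $(\sigma,n)$. For each $\sigma$ and each $n\le N$, take $\lfloor m\pi_{\sigma,n}/(4n)\rfloor$ blocks of this type. Their total length is at most $m$. Place them consecutively in a fixed order and pad with zeros to length $m$. The list has one word for each choice of all the signs in all the blocks. It does not depend on $\lambda$.

*Property (i).* Without rounding, the blocks would fill $(1-r^{2N})m$ positions. Rounding loses fewer than $4N$ positions for each of the $2N$ types.

*Property (ii).* Put $\rho=\lambda^{2n}\in[0,1]$. Under (2), the half-block $U$ sends $z$ to $\rho z+c$, where $|c|\le2n\le2N$. The whole block therefore sends $z$ to $\rho^2z-(1-\rho)c$. This map preserves $[-2N,2N]$, as does a zero input sample.

*Property (iii).* Each word is a signed sum of shifted patterns, at most $m\pi_{\sigma,n}/4$ of them of type $(\sigma,n)$. Averaging $\|Hq\|^2$ over all the signs cancels the cross terms, and shifts preserve norms. Hence, by (10),

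$$
\operatorname{average}\,\sum_{k<m}h_k^2\le\operatorname{average}\,\|Hq\|^2
\le\frac m4\sum_{\sigma,n}\pi_{\sigma,n}\|Hf_{\sigma,n}\|^2\le M^2m. \qquad\square
$$

## References

[1] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[2] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, no. 8, pp. 1176–1190, 1993.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 162–175, 2022.

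[5] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[6] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[7] P. E. Valenzuela, C. R. Rojas, and H. Hjalmarsson, "Optimal input design for non-linear dynamic systems: A graph theory approach," in *Proc. IEEE Conf. Decision Control*, 2013, pp. 5740–5745.

[8] K. Godfrey, Ed., *Perturbation Signals for System Identification*. Prentice Hall, 1993.

[9] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
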